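# The Stationary Error of Monte Carlo Control Is Cubic in the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how closely optimistic policy iteration, run with a constant step-size $\alpha$, concentrates around the optimal action-value function. For effective horizon $H$, its worst-case long-run error is $\min\{H,H^3\sqrt\alpha\}$ up to logarithmic factors. The main result is the lower bound. For every step-size we construct a two-action MDP on which the bias of the iterates and the loss of their greedy policies are both of this order, from any initialization. Accuracy $\varepsilon$ therefore requires a step-size of about $\varepsilon^2/H^6$, whereas $\varepsilon^2/H^3$ suffices for $Q$-Learning. The construction uses a state whose action controls the variance of the returns at other states without changing their expected action gaps.

## 1 Introduction

A reinforcement learning algorithm with a constant step-size keeps fluctuating, so its long-run accuracy is a property of the distribution of its iterates. Amortila et al. (2020) developed this point of view. They showed that the stationary distributions of evaluation algorithms are centred on the true value function and concentrate as the step-size decreases. They also showed that the mean of $Q$-Learning lies above the optimal value.

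Much less is known about optimistic policy iteration (OPI), or Monte Carlo control:

$$Q_{n+1}(s,a)=(1-\alpha)Q_n(s,a)+\alpha\,\mathcal G^{\pi_n}(s,a).\tag{1}$$

Here $\pi_n$ is greedy for $Q_n$ and $\mathcal G^{\pi_n}(s,a)$ is one sampled return. Amortila et al. proved convergence in distribution for $\alpha=1$, and asked about the existence and nature of the limit for $\alpha<1$. In this work we ask how far their unbiasedness and concentration results can be extended to this algorithm.

Write $H=1/(1-\gamma)$. Averaging returns with step-size $\alpha$ leaves noise of order $\sigma=H\sqrt\alpha$. Acting greedily on an estimate within $\sigma$ of $Q^\star$ costs $O(H\sigma)$ (Singh and Yee, 1994). Approximate policy iteration can lose $H^2\sigma$, but the classical example uses adversarial errors and replaces the whole estimate at each iteration (Bertsekas and Tsitsiklis, 1996). In (1) the errors are unbiased and the estimate changes slowly, so one might expect a loss of order $H\sigma$.

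Our main contribution is an example in which the loss is nonetheless $H^2\sigma=H^3\sqrt\alpha$, up to logarithms, however small the step-size is.

We first build a gadget in which one action looks attractive while the current policy avoids it, and is harmful while the current policy takes it. OPI keeps returning to this action and loses about $H\sigma$ at a single state. We then stack $H$ levels of gadgets so that their losses add up. A short argument in the style of Tsitsiklis (2002) gives the matching upper bound.

## 2 Background

We consider a finite MDP $(\mathcal S,\mathcal A,\mathcal R,\mathcal P,\gamma)$ with rewards in $[-1,1]$. An affine change gives rewards in $[0,1]$ and halves all errors. We use the usual value functions $V^\pi,Q^\pi,V^\star,Q^\star$ and Bellman operators $\mathcal T^\pi,\mathcal T^\star$. We write $\mathcal P^\pi$ for the transition matrix on state-action pairs and $\|\cdot\|$ for the infinity norm.

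As in Amortila et al. (2020), update (1) is synchronous and uses an independent rollout for each pair. Ties are broken by a fixed ordering of the actions at each state. The history before the $n$-th rollouts is $\mathcal F_n$.

We take $Q_0$ in the box $[-H,H]^{\mathcal S\times\mathcal A}$. Each update multiplies the distance to this box by at most $1-\alpha$, so the box contains all iterates and supports every stationary distribution. The Wasserstein distance from a law $\varphi$ to the point mass at $Q^\star$ is $\mathbb E_{Q\sim\varphi}\|Q-Q^\star\|$.

Throughout, $\sigma=H\sqrt\alpha$ and $\ell=\log H$. The letters $c,C$ denote positive absolute constants.

### 2.1 Exponential Averages

For a process $(U_t)$, define

$$\langle U\rangle_n=\sum_{t<n}\alpha(1-\alpha)^{n-1-t}U_t .$$

With $\xi_t=\mathcal G^{\pi_t}-Q^{\pi_t}$, the update unrolls to

$$Q_n=(1-\alpha)^nQ_0+\langle Q^{\pi}\rangle_n+\langle\xi\rangle_n.\tag{2}$$

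We use two inequalities for a martingale $S$ with $S_0=0$.

- *Azuma's inequality.* If the increments are bounded by numbers $b_t$, then $\mathbb P\{\max_t|S_t|\ge z\}\le2\exp(-z^2/(2\sum_t b_t^2))$.
- *Freedman's inequality* (Freedman, 1975). If the increments are bounded by $b$ and their conditional variances sum to at most $V$, the same probability is at most $2\exp(-z^2/(2V+2bz))$.

Let $Z=\langle\xi\rangle_n$ for scalar martingale differences with $|\xi_t|\le4H$. Azuma's inequality gives the first bound below, and hence $\mathbb EZ^4\le C\sigma^4$. Hölder's inequality then gives the second:

$$\mathbb P\{|Z|\ge z\sigma\}\le2e^{-z^2/32},\qquad \mathbb EZ^2\le C\sigma^{4/3}(\mathbb E|Z|)^{2/3}.\tag{3}$$

## 3 The Stationary Error

We begin with the upper bound. Its proof is a quantitative version of the Bellman residual argument of Tsitsiklis (2002).

**Proposition 3.1.** *For every MDP, step-size $\alpha\in(0,1]$ and initialization, both $\limsup_n\mathbb E\|Q_n-Q^\star\|$ and $\limsup_n\mathbb E\|V^\star-V^{\pi_n}\|$ are at most*

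$$\min\Big\{2H,\ 5H^3\sqrt{2\alpha\log(2|\mathcal S||\mathcal A|)}\Big\}.$$

*Proof.* The bound $2H$ is immediate. Put $\eta=\sigma\sqrt{2\log(2|\mathcal S||\mathcal A|)}$. Given $\mathcal F_t$, each coordinate of $\xi_t$ and of $\mathcal P^{\pi_t}\xi_t$ is centred and lies in an interval of length $2H$. By Hoeffding's lemma, the coordinates of $\langle\xi\rangle_n$ and $\langle\mathcal P^\pi\xi\rangle_n$ are $\sigma$-sub-Gaussian. Both vectors therefore have expected norm at most $\eta$.

Let $\Delta_n=\mathcal T^\star Q_n-Q_n$. Since $\mathcal T^\star Q_{n+1}\ge\mathcal T^{\pi_n}Q_{n+1}$,

$$\Delta_{n+1}\ge(1-\alpha)\Delta_n+\alpha(\gamma\mathcal P^{\pi_n}\xi_n-\xi_n).$$

The negative part thus satisfies $\limsup_n\mathbb E\|\Delta_n^-\|\le2\eta$. From $Q^{\pi_n}=Q_n+\sum_{k\ge0}(\gamma\mathcal P^{\pi_n})^k\Delta_n$ we get

$$0\le Q^\star-Q^{\pi_n}\le\gamma\|Q_n-Q^\star\|+H\|\Delta_n^-\|,$$

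$$0\le V^\star-V^{\pi_n}\le\|Q_n-Q^\star\|+H\|\Delta_n^-\|.$$

Let $E=\limsup_n\mathbb E\|Q_n-Q^\star\|$. The first line and (2) give $E\le\gamma E+2H\eta+\eta$, so $E\le3H^2\eta$. The second line bounds the policy loss by $5H^2\eta$. ∎

Our main result is that no power of $H$ can be removed.

**Theorem 3.1.** *There are absolute constants $c,H_0>0$ with the following property. For every $H\ge H_0$ and $\alpha\in(0,1]$, there is an MDP with two actions, at most $H^5$ states, and a state $s_0$ such that, for every initialization and either action $a$, both*

$$\liminf_{n}\big(Q^\star(s_0,a)-\mathbb EQ_n(s_0,a)\big)\quad\text{and}\quad\liminf_n\mathbb E\big[V^\star(s_0)-V^{\pi_n}(s_0)\big]$$

*are at least*

$$\frac{c\,\min\{H,\ H^3\sqrt\alpha\}}{\log^5H}.$$

The theorem applies even when $Q_0=Q^\star$. Neither result assumes that the laws of the iterates converge. Starting from a stationary distribution, or passing to a weak limit on the box, gives the following.

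**Corollary 3.1.1.** *Let $\varphi$ be a stationary distribution of OPI, or a weak limit of the laws of its iterates. Its Wasserstein distance from the point mass at $Q^\star$ obeys the bound of Proposition 3.1. On the MDP of Theorem 3.1, its mean at $(s_0,a)$ lies below $Q^\star(s_0,a)$ by at least $c\min\{H,H^3\sqrt\alpha\}/\log^5H$.*

| Algorithm | Step-size for long-run accuracy $\varepsilon\le1$ | Source |
|---|---|---|
| Monte Carlo evaluation | $\varepsilon^2/H^2$ is sufficient | (2) and (3) |
| TD(0), $Q$-Learning | $\varepsilon^2/H^3$ is sufficient | Li et al. (2024) |
| OPI | $\varepsilon^2/H^6$ is necessary and sufficient | this paper |

*Table 1: Worst-case step-size requirements in the infinity norm, up to logarithmic factors.*

## 4 Loss via Variance Feedback

In this section we construct a state that has a safe action of value zero, but at which the policies of OPI have average value about $-H\sigma$, up to logarithms and capped at a constant. We assume $\sigma\le\ell^{-5}$. Larger step-sizes are easier and are treated at the end of Section 5.

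Let $\theta\in(0,1)$ be an absolute constant, to be chosen in the proof of Proposition 4.1. Define

$$N=\tfrac12\min\{H,1/\sigma\},\qquad K=\lfloor N/\ell^4\rfloor,\qquad g=\theta\sigma,\qquad D=Ng,\qquad B=Kg,$$

$$J=\lfloor H\rfloor,\qquad u=\lceil1/\alpha\rceil,\qquad n_1=J^2u,\qquad h=A\ell\sigma/N.$$

The constant $A=A(\theta)\ge1$ is fixed in Appendix A. We always take $H$ sufficiently large. Asymptotic notation refers to $H\to\infty$, is uniform in $\alpha$, and may depend on $\theta$. The constants $c,C$ do not depend on $\theta$. The definitions give

$$K\ge\ell/4,\qquad B\le D\le\tfrac12,\qquad \alpha H\le\frac{\sigma}{NH},\qquad \alpha D^2\le\frac{\sigma^2}{N^2}.\tag{4}$$

In particular, $\sigma\sqrt\ell=o(B)$, $\alpha H=o(h)$ and $Kh/g=O(\ell^{-3})$.

### 4.1 The Gadget

The gadget has a *gate* and layers $1,\dots,K$ of $J^2$ *helpers* each. Layer $0$ is a single idle state. There are three absorbing states: an *exit* with reward $0$, and two *lottery* states with rewards $\pm\frac12$.

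Let $\beta=1-1/N$ and define $p$ by $\gamma(1-p)=\beta$. To *descend to layer $k$* means to go to the gate with probability $p$, and otherwise to a uniformly random state of layer $k$.

| State | Action | Reward | Transition |
|---|---|---|---|
| gate | leave | $0$ | go to the exit |
| gate | enter | $B/2$ | go to each lottery state with probability $\frac14$; otherwise descend to layer $K$ |
| helper in layer $k$ | move | $0$ | descend to layer $k-1$ |
| helper in layer $k$ | stay | $-g$ | go to the gate with probability $p$; otherwise remain |
| idle | either | $0$ | descend to layer $0$ |

The greedy policy depends only on the *gaps*

$$x_{i,t}=Q_t(i,\text{stay})-Q_t(i,\text{move}),\qquad y_t=Q_t(\text{gate},\text{enter})-Q_t(\text{gate},\text{leave}).$$

Let $\delta_{i,t}$ and $d_t$ be the corresponding gaps of $Q^{\pi_t}$. Then

$$x_{i,t+1}=(1-\alpha)x_{i,t}+\alpha(\delta_{i,t}+\xi_{i,t}),\qquad y_{t+1}=(1-\alpha)y_t+\alpha(d_t+\xi_{0,t}).\tag{5}$$

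Given $\mathcal F_t$, the noise terms are independent, centred and bounded by $4H$. Each gap changes by at most $4\alpha H$ per iteration. We write $I_t$ for the indicator that $\pi_t$ enters at the gate, and $v_t=V^{\pi_t}(\text{gate})$.

For a given policy, let $f_k$ be the fraction of layer $k$ that stays. Define

$$L_1=0,\qquad R_k=D-L_k,\qquad L_{k+1}=\beta(L_k+f_kR_k),\qquad L=L_{K+1}.$$

Then $0\le L_k\le D$. Since $\beta^K\ge\frac12$, we also have

$$L_k\le D\sum_{j<k}f_j,\qquad \tfrac12\sum_{k=1}^Kf_kR_k\le L\le\sum_{k=1}^Kf_kR_k.\tag{6}$$

**Lemma 4.1** (Expected gaps). *Let $\kappa=1-N/H\in[\frac12,1)$.*

*(a) A helper in layer $k$ has $\delta_i=-R_k$ if it stays and $\delta_i=-R_k/N$ if it moves.*

*(b) If the gate leaves, then $v=0$ and $d=(B-L)/2$. If it enters, then $v=d=(B-L)/(2-\kappa)$.*

*In particular, $d\le B-L/2$ and $|v|\le|d|\le\max\{B,L\}\le D$.*

*Proof.* From a helper or the idle state, the time $\tau$ to reach the gate is geometric with parameter $p$, whatever actions are taken. Hence $\mathbb E\gamma^\tau=\gamma p/(1-\beta)=\kappa$.

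Before time $\tau$, a staying helper pays expected discounted cost $g/(1-\beta)=D$. By induction on $k$, moving from layer $k$ and then following the policy costs $L_k$. So moving has value $-L_k+\kappa v$. Staying has value $-D+\kappa v$ if the policy stays, and $-g-\beta L_k+\kappa v$ if it moves. This proves (a).

Entering has value $\frac12(B-L+\kappa v)$ and leaving has value $0$, which proves (b). ∎

The action of the gate thus has no effect on $\delta_i$. It does affect the noise.

**Lemma 4.2** (The gate controls the variance). *For each helper, $\xi_{i,t}=\lambda_{i,t}+\zeta_{i,t}$, where the following hold conditionally on $\mathcal F_t$.*

*(a) If $I_t=0$, then $\lambda_{i,t}=0$. If $I_t=1$, the $\lambda_{i,t}$ are independent and have one fixed symmetric law on $[-H,H]$.*

*(b) The term $\zeta_{i,t}$ is centred, is bounded by $5H$, and has variance $O(D^2)$.*

*(c) The variance of $\xi_{0,t}$ is at least $cH^2$. So is that of $\xi_{i,t}$ when $I_t=1$.*

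*Proof.* Let $\lambda_{i,t}$ be the difference of the discounted lottery rewards collected by the two rollouts from $i$. Merge the helpers and the idle state into a single state. The law of the merged trajectory depends only on the action of the gate, and a leaving gate blocks the lottery. This gives (a).

The number of visits to the gate is dominated by a geometric variable of mean $2$. Each trip to the gate takes an independent geometric time of mean $1/p\le2N$. The total non-lottery reward therefore has second moment $O(g^2N^2+B^2)=O(D^2)$, giving (b).

The sign of the lottery is independent of the rest of the trajectory, so the variance of a return is at least the second moment of its lottery part. This is at least $\gamma^2H^2/8$ for a rollout that begins by entering. For a rollout from a helper when $I_t=1$, it is at least $\gamma^2H^2\,\mathbb E\gamma^{2\tau}/8\ge\gamma^2\kappa^2H^2/8$. ∎

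### 4.2 The Value of the Gate

Informally, the helpers receive noisy returns while the gate enters, so a few of them mistakenly stay. The resulting loss $L$ outweighs the bonus $B$. Once the gate leaves, most of the noise disappears and the mistakes are quickly corrected. Entering then looks attractive again.

For the rest of this section we assume that the initial gaps are deterministic and at most $\min\{2H,\sigma H^3\}$ in absolute value.

**Proposition 4.1.** *For a suitable absolute constant $\theta$, we have $\mathbb E\langle v\rangle_n\le-B/4$ for all $n\ge3n_1$.*

The proof rests on two lemmas, which hold for every fixed $\theta$ and are proved in Appendix A. Let $\Gamma_t$ be the event that $x_{i,t}\le h$ for every helper, and that in each layer at most a fraction $80h/g$ of the helpers have $x_{i,t}>-2h$.

**Lemma 4.3** (Few helpers are close to staying). *For $n\ge n_1$, we have $\mathbb P(\Gamma_n)\ge1-H^{-10}$.*

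**Lemma 4.4** (The loss is hidden while the gate leaves). *For $n\ge3n_1$, we have $\mathbb E\langle(1-I)L\rangle_n=o(B)$, uniformly in $n$.*

*Proof (of Proposition 4.1).* Put $\omega_t=(1-\alpha)^{n-1-t}$ and $\mu=\mathbb E\langle I\rangle_n$.

We first bound the gap of the gate. Let $Z^*=\max_{s\le n}|\sum_{t=s}^{n-1}\alpha\omega_t\xi_{0,t}|$. Doob's inequality gives $\mathbb EZ^*\le C\sigma$. Suppose $y_n>0$, and let $s$ be the first time such that $y$ is positive throughout $[s,n]$. Either $s=0$ or $y_s\le4\alpha H$, so $(1-\alpha)^{n-s}y_s\le\sigma$. On $[s,n]$ the gate enters and $d_t\le B$. Unrolling (5) from $s$ gives the upper bound below. The same argument for $y_n<0$ gives the lower bound:

$$-\sigma-Z^*-\langle(1-I)L\rangle_n\ \le\ y_n\ \le\ \sigma+Z^*+B\langle I\rangle_n.$$

Since $\mathbb Ey_n=\mathbb E\langle d\rangle_n+o(\sigma)$, Lemma 4.4 yields

$$-o(B)\le\mathbb E\langle d\rangle_n\le\mu B+o(B).\tag{7}$$

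As $d\le B-L/2$, it follows that $\mathbb E\langle L\rangle_n\le3B$.

Next we show that the gate rarely enters. Let $Z_i=\langle\xi_i\rangle_n$. Since $\delta_i\le0$,

$$Z_i=x_{i,n}-(1-\alpha)^nx_{i,0}+\langle|\delta_i|\rangle_n.$$

Use $x_{i,n}\le h$ on $\Gamma_n$, and the Cauchy–Schwarz inequality on its complement. This gives $\mathbb EZ_i^+\le\mathbb E\langle|\delta_i|\rangle_n+o(\sigma)$. By Lemma 4.1 and (6), the average of $|\delta_i|$ over all helpers is at most $g+2L/K$. Hence some helper has $\mathbb EZ_i^+\le7g+o(\sigma)\le8\theta\sigma$.

For this helper $\mathbb E|Z_i|\le16\theta\sigma$, because $Z_i$ is centred. Lemma 4.2(c) and (3) give

$$c\sigma^2\sum_{t<n}\alpha\omega_t^2\,\mathbb EI_t\le\mathbb EZ_i^2\le C\theta^{2/3}\sigma^2.$$

By Hölder's inequality and $\sum_t\alpha\omega_t^{1/2}\le2$,

$$\mu\le\Big(\sum_t\alpha\omega_t^2\,\mathbb EI_t\Big)^{1/3}\Big(\sum_t\alpha\omega_t^{1/2}\Big)^{2/3}\le C\theta^{2/9}.$$

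We fix $\theta$ so that the right-hand side is at most $1/10$.

Finally, Lemma 4.1 gives $v=d-\frac12(1-I)(B-L)$. By (7) and Lemma 4.4,

$$\mathbb E\langle v\rangle_n\le\mu B-\tfrac12(1-\mu)B+o(B)\le-B/4.\qquad∎$$

## 5 Amplification via a Ladder

The safe action crosses the gadget in one step, so about $H$ gadgets fit within the horizon. We separate them by increasingly poor opportunities to stop, an arrangement modelled on Bertsekas and Tsitsiklis (1996, Example 6.4).

Let $r_j=-jB/(16H)$. The *ladder* has states $z_0,\dots,z_J$, where $z_0$ is absorbing with reward $0$. Each level $j\ge1$ contains $J$ copies of the gadget. In these copies, $r_{j-1}$ is added to every reward and the exit is replaced by $z_{j-1}$. The state $z_j$ has two actions:

- *Stop* pays $r_j$ and leads to an absorbing state with reward $r_j$.
- *Continue* pays $r_{j-1}$ and leads to a uniformly random gate of level $j$.

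All rewards lie in $[-1,1]$ by (4).

Stopping at $z_j$ is worse than stopping at $z_{j-1}$ by $B/16$. Under the policies of OPI, however, the gadgets between them cost at least $B/4$ on average. So once $z_{j-1}$ stops, $z_j$ learns to stop as well. The following lemma is proved in Appendix B.

**Lemma 5.1** (The top of the ladder stops). *For every initialization and all sufficiently large $n$, the policy $\pi_n$ stops at $z_J$ with probability at least $1-H^{-2}$.*

*Proof (of Theorem 3.1).* It is enough to find a state $z$ whose expected policy loss satisfies the bound. Indeed, add a state $s_0$ at which both actions pay $0$ and lead to $z$. The policy loss at $s_0$ is $\gamma$ times that at $z$. By (2), the bias at $(s_0,a)$ is the exponential average of this expected loss, up to a term that vanishes as $n\to\infty$.

Suppose that $\sigma\le\ell^{-5}$. We use the ladder, which together with $s_0$ has fewer than $H^5$ states, and take $z=z_J$. Stopping at $z_J$ has value $Hr_J$. The policy that always continues and leaves reaches $z_0$ in $2J$ steps, with every reward on the way at least $r_J$. Therefore

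$$V^\star(z_J)-Hr_J\ge\gamma^{2J}H|r_J|\ge\frac{JB}{256}=\Omega\Big(\frac{\min\{H^2\sigma,H\}}{\ell^4}\Big).$$

Since $\theta$ is now an absolute constant and $H^2\sigma=H^3\sqrt\alpha$, Lemma 5.1 completes this case.

Suppose that $\sigma>\ell^{-5}$. Take one state $z$ whose two actions pay $0$ and $-g'$. Under either action, remain at $z$ with probability $\gamma$, and otherwise go to a uniformly random lottery state. The gap of the costly action is $-g'+Z_n$ plus a term that vanishes as $n\to\infty$, where $Z_n$ is the averaged noise.

The time $\tau$ to reach the lottery has $\mathbb E\gamma^\tau=\gamma/(1+\gamma)\ge1/3$. As in Lemma 4.2, each return has variance at least $cH^2$, so $\mathbb EZ_n^2\ge c\sigma^2$ for large $n$. By (3), $\mathbb EZ_n^+=\frac12\mathbb E|Z_n|\ge c\sigma$. The Paley–Zygmund inequality then gives absolute constants $c_1,c_2>0$ with $\mathbb P\{Z_n\ge c_1\sigma\}\ge c_2$.

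Set $g'=\min\{1,c_1\sigma/2\}$. For large $n$, the costly action is greedy with probability at least $c_2$. It loses $g'/(1-\gamma^2)\ge g'H/2\ge cH/\ell^5$. ∎

## 6 Related Work

Our setting and question come from Amortila et al. (2020). The distributional analysis of $Q$-Learning has since been developed by Zhang and Xie (2024) and Zhang et al. (2024), who show that its stationary bias can be of order $\sqrt\alpha$ when optimal actions are tied. Li et al. (2024) determine the horizon dependence of its sample complexity. These works treat contractive updates and do not cover OPI.

Work on OPI has mostly concerned convergence under decreasing step-sizes. Positive results include Tsitsiklis (2002), Liu (2021) and Oliviers and Vinnicombe (2026a). Counterexamples for asynchronous variants are given by Chen (2026) and Oliviers and Vinnicombe (2026b). Chen, Ross and Youssef (2024) prove finite-sample upper bounds for a variant that evaluates each policy accurately before improving it.

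The factor $H^2$ in approximate policy iteration is tight for adversarial errors (Bertsekas and Tsitsiklis, 1996) and for errors due to state aggregation (Russo, 2023). Regularized methods are known to benefit from averaging their errors over iterations (Azar et al., 2012; Vieillard et al., 2020). Theorem 3.1 shows that the averaging in (1) reduces the noise but leaves its amplification intact. We know of no earlier lower bound of this order for constant step-size OPI.

Two of our tools are classical. The time reversal in Lemma 4.3 comes from queueing theory (Loynes, 1962). The test functions in Lemma 4.4 are discrete analogues of those in Tanaka's formula for local time.

## 7 Conclusion and Future Work

The concentration of evaluation algorithms extends to OPI, but with a worst-case error larger by a factor of $H^2$, up to logarithms. This error can appear as bias, so averaging the iterates over a long run does not remove it. With a step-size as small as $H^{-4}$, the greedy policy can still lose an inverse polylogarithmic fraction of the whole value range.

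Our MDP depends on $\alpha$, and we have not optimized its size or the logarithmic factors. It would be useful to know whether a bounded number of states suffices. Another question is how the exponent changes for $\lambda$-returns, which interpolate between $Q$-Learning and OPI.

# Appendices

## A Proofs of Section 4

### A.1 Proof of Lemma 4.3

Fix $n\ge n_1$ and work in the window $[n-n_1,n]$. Put $t_k=n-n_1+kJu$ for $0\le k\le K$, and $q=\lceil1/(\alpha N^2)\rceil$.

The times at which the gate enters depend on the helpers. To deal with this, we index the lottery noise by the number of entering times. Let $S_i(m)$ be the sum of $\alpha\lambda_{i,t}$ over the first $m$ times $t\in[n-n_1,n)$ with $I_t=1$. When these times run out, continue with fresh independent copies. Since $I_t$ is $\mathcal F_t$-measurable, Lemma 4.2(a) shows that the $S_i$ are independent symmetric random walks with steps at most $\alpha H$.

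Call helper $i$ *exposed at $m$* if the reversed walk $j\mapsto S_i(m)-S_i(m-j)$, for $0\le j\le m$, reaches a value of at least $g/8$ before falling below $-4h$.

**The good event.** With probability at least $1-H^{-10}$, the following hold for all helpers.

- **(E1)** $x_{i,t_k}\le2\sigma H^3$ for every $k$.
- **(E2)** $\alpha\sum_{t\in W}(\xi_{i,t}-D/2)\le h/4$ for every interval $W$ in the window.
- **(E3)** $|S_i(m)-S_i(m')|\le h/8$ whenever $m,m'\le n_1+q$ and $|m-m'|\le q$.
- **(E4)** $|\alpha\sum_{t\in W}\zeta_{i,t}|\le h/8$ for every interval $W$ of length at most $u$ in the window.
- **(E5)** For every multiple $m\le n_1+q$ of $q$, at most a fraction $80h/g$ of each layer is exposed at $m$.

There are at most $H^3$ helpers, so the following estimates suffice for a union bound.

Property (E1) follows from $\delta_i\le0$, the bound on the initial gaps, and (3).

For (E2) and (E3), consider a martingale $S$ of length at most $n_1+q$ with increments bounded by $4\alpha H$. Cut it into $O(H^4)$ blocks of length $q$. Apply Azuma's inequality within each block and between each pair of block endpoints. With probability at least $1-H^{-20}$, for all $s\le t$,

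$$|S_t-S_s|\le C\sqrt\ell\,\alpha H\sqrt{t-s+q}.$$

We have $\alpha H\sqrt q\le2\sigma/N$. Also, for every $m\ge0$,

$$C\sqrt\ell\,\alpha H\sqrt m-\frac{\alpha mD}{2}\le\frac{C^2\ell\sigma^2}{2D}=\frac{C^2\ell\sigma}{2\theta N}.$$

Both properties follow once $A=A(\theta)$ is large enough.

For (E4), cover the window by $O(H^2)$ overlapping blocks of length $2u$, so that each interval of length at most $u$ lies in one block. By Lemma 4.2(b) and (4), the martingale on each block has increments $O(\sigma/(NH))$ and total conditional variance $O(\sigma^2/N^2)$. By Freedman's inequality, a deviation of $h/16$ has probability $\exp(-\Omega(\ell^2))$.

For (E5), stop the reversed walk when it leaves $[-4h,g/8)$ or reaches $j=m$. The stopped value is centred and at least $-5h$. Hence a helper is exposed with probability at most $40h/g$. These events are independent across helpers. Chernoff's bound gives failure probability at most $\exp(-40J^2h/(3g))\le e^{-H}$ for each layer and each $m$.

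**Induction over layers.** Assume (E1)–(E5). We show that layer $k$ satisfies both conditions in the definition of $\Gamma_t$ for all $t\in[t_k,n]$.

Suppose this holds for all lower layers. By (6), throughout $[t_{k-1},n]$ we have $L_k\le80DKh/g\le D/2$. Fix a helper in layer $k$ and drop its index. On this interval Lemma 4.1 gives

$$\delta_t\le-g/2\ \text{ always},\qquad \delta_t\le-D/2\ \text{ if }x_t>0.\tag{8}$$

We first show that $x_t\le h$ for $t\in[t_k-u,n]$. Suppose $x_t>0$, and let $s\ge t_{k-1}$ be the first time such that $x$ is positive throughout $[s,t]$. By (8),

$$x_t\le(1-\alpha)^{t-s}x_s+\sum_{r=s}^{t-1}\alpha(1-\alpha)^{t-1-r}(\xi_r-D/2).$$

If $s>t_{k-1}$, the first term is at most $4\alpha H$. Otherwise it is at most $2\sigma H^3e^{-(J-1)}$ by (E1). In either case it is at most $h/2$. By summation by parts, the second term is a nonnegative combination, of total weight at most one, of sums appearing in (E2). It is therefore at most $h/4$.

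Now let $t\in[t_k,n]$ and suppose $x_t>-2h$. Let $s$ be the last time in $[t-u,t]$ with $x_s\le-g/4$, or $s=t-u$ if there is none. For $r\in[s,t)$ we have $x_r\ge-g/4-4\alpha H$, so (8) gives $\delta_r-x_r\le-g/5$. Summing (5) and using (E4), for every $r\in[s,t]$,

$$\alpha\sum_{j=r}^{t-1}\lambda_j\ \ge\ x_t-x_r+\frac{\alpha(t-r)g}{5}-\frac h8.$$

Since $x_r\le h$, the right-hand side is always at least $-25h/8$. At $r=s$ it is at least $g/5-25h/8$, under either definition of $s$.

Let $m$ be the number of entering times in the window before $t$. As $r$ decreases from $t$ to $s$, the left-hand side traces the reversed walk from $m$. Round $m$ up to a multiple $m'$ of $q$. By (E3), the reversed walk from $m'$ stays above $-4h$ until it reaches a value of at least $g/5-4h\ge g/8$. So the helper is exposed at $m'$.

The index $m'$ is the same for all helpers. Property (E5) therefore bounds the fraction with $x_t>-2h$ and completes the induction. Since $t_K\le n$, the event $\Gamma_n$ holds. ∎

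### A.2 Proof of Lemma 4.4

For an adapted process $U$, write $\partial U_t=\alpha^{-1}\mathbb E[U_{t+1}-U_t\mid\mathcal F_t]$. Telescoping gives

$$\mathbb E\langle\partial U\rangle_n=\mathbb EU_n-(1-\alpha)^nU_0-\mathbb E\langle U\rangle_n.\tag{9}$$

Lemma 4.3 and $(1-\alpha)^{n_1}\le e^{-J^2}$ give

$$\mathbb E\langle\mathbf 1_{\Gamma^c}\rangle_t\le2H^{-10}\qquad(t\ge2n_1).\tag{10}$$

On $\Gamma_t$, Lemma 4.1 and (6) show that $R_k\ge D/2$ for every $k$, and that $L$ and $|d|$ are $O(K\ell\sigma)$. Off $\Gamma_t$, both $L$ and $|d|$ are at most $D$. Thus $\mathbb E\langle|d|\rangle_t=O(K\ell\sigma)$ for $t\ge2n_1$. By (3) and (5), $\mathbb E|y_t|$ is $O(K\ell\sigma)$ for such $t$, and $O(\sigma H^3)$ for all $t$. Consequently, for $n\ge3n_1$,

$$\mathbb E|y_n|+\mathbb E\langle|y|+|d|\rangle_n=O(K\ell\sigma).\tag{11}$$

Put $w=\ell^{3/2}\sigma/N$. By (4), each step of $y$ is at most $w/4$. We treat separately the times with $|y_t|\le2w$ and those with $y_t<-2w$.

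**Near the tie.** Define $\phi$ by $\phi(0)=\phi'(0)=0$ and $\phi''=w^{-1}\mathbf 1_{[-3w,3w]}$. It is convex, with $|\phi'|\le3$ and $0\le\phi(y)\le3|y|$. When $|y_t|\le2w$, it is quadratic over the whole next step. Lemma 4.2(c) therefore gives

$$\partial\phi(y_t)\ge-3(|y_t|+|d_t|)+\frac{c\sigma^2}{w}\mathbf 1\{|y_t|\le2w\}.$$

By (9) and (11),

$$\mathbb E\langle\mathbf 1\{|y|\le2w\}\rangle_n=O(wK\ell/\sigma)=O(\ell^{-3/2}).$$

Combining this with the bounds on $L$ and (10), we obtain

$$\mathbb E\langle L\,\mathbf 1\{|y|\le2w\}\rangle_n=O(K\sigma\ell^{-1/2}).\tag{12}$$

**Away from the tie.** Choose two twice continuously differentiable functions.

- The function $\psi:\mathbb R\to[0,1]$ equals $1$ on $(-\infty,-w]$ and $0$ on $[-w/2,\infty)$. It has $|\psi'|\le C/w$ and $|\psi''|\le C/w^2$.
- The function $F$ vanishes on $(-\infty,-h]$, has $F'=1$ on $[0,h]$, and is constant on $[2h,\infty)$. It has $0\le F'\le1$ and $|F''|\le C/h$.

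Set

$$X_t=J^{-2}\sum_iF(x_{i,t}),\qquad U_t=\psi(y_t)X_t,\qquad \bar\psi_t=\mathbb E[\psi(y_{t+1})\mid\mathcal F_t],$$

where the sum is over all helpers. Then $0\le U_t\le X_t\le3Kh$. The rollouts from the gate and from the helpers are conditionally independent, so

$$\partial U_t=\bar\psi_t\,\partial X_t+X_t\,\partial\psi(y_t).\tag{13}$$

Suppose $\Gamma_t$ holds. If $\bar\psi_t>0$, then $y_t<0$, so the gate leaves and $\xi_{i,t}=\zeta_{i,t}$. Helpers with $x_{i,t}\le-2h$ contribute nothing to $\partial X_t$. For the others, Taylor's theorem and Lemma 4.2(b) give

$$\partial F(x_{i,t})\le F'(x_{i,t})(\delta_{i,t}-x_{i,t})+O(\alpha D^2/h).$$

The error term is $O(h)$ by (4). The first term is at most $-R_k$ for a staying helper in layer $k$. It is nonpositive for the remaining helpers, since $\delta_{i,t}\le-g/2\le-2h$. Summing and using (6), we get

$$\partial X_t\le-L+O(Kh^2/g).$$

Still on $\Gamma_t$, we have $X_t=O(Kh^2/g)=O(K\sigma\ell^2/N^2)$. Moreover, $\partial\psi(y_t)$ vanishes unless $|y_t|\le2w$, so Taylor's theorem gives

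$$|\partial\psi(y_t)|=O\big(1+|d_t|/w+\sigma^2/w^2\big)=O(N^2/\ell^3).$$

Substituting in (13), on $\Gamma_t$ we obtain

$$\bar\psi_tL\le-\partial U_t+O(K\sigma/\ell).\tag{14}$$

Off $\Gamma_t$ we use cruder bounds. The term $\partial F(x_{i,t})$ vanishes unless $|x_{i,t}|\le3h$, so its absolute value is $O(D+\sigma^2/h)=O(\sigma N)$. Also $|\partial\psi(y_t)|=O(N^2)$. Hence $|\partial U_t|+L=O(\sigma H^2)$, and by (10) these times contribute $O(\sigma H^{-8})$ to the averages.

By (9), $-\mathbb E\langle\partial U\rangle_n\le6Kh$. Averaging (14) therefore gives

$$\mathbb E\langle\bar\psi L\rangle_n=O(K\sigma/\ell).\tag{15}$$

Finally, $\bar\psi_t=1$ when $y_t<-2w$, so $1-I_t\le\bar\psi_t+\mathbf 1\{|y_t|\le2w\}$. Since $B=\theta K\sigma$, adding (12) and (15) proves the lemma. ∎

## B Proofs of Section 5

*Proof (of Lemma 5.1).* The gap at $z_j$ is the estimate for continuing minus that for stopping.

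Apart from the lottery terms $\pm\frac12$, which cancel in expectation, all rewards in the ladder have magnitude at most $B$. Hence every gap of every $Q^\pi$ has magnitude at most $2HB\le\sigma H^2$. By (2) and (3), at any sufficiently large time, all estimated gaps have magnitude at most $\sigma H^3$ with probability at least $1-H^{-4}$. They always have magnitude at most $2H$.

Fix a large $n$ and let $T_j=n-3(J-j)n_1$. Let $E_j$ be the event that $z_j$ stops throughout $[T_j,n]$, and let $E_0$ be the sure event. It suffices to show that $\mathbb P(E_{j-1}\setminus E_j)\le H^{-3}$ for each $j$.

Condition on $\mathcal F_{T_{j-1}}$, assume that the above bound on the gaps holds at this time, and restart the clock there. For each copy at level $j$, run an isolated gadget from the same gaps, driven by that copy's own randomness. These $J$ isolated gadgets are independent. While $z_{j-1}$ stops, each return in a real copy equals the isolated return plus $Hr_{j-1}$. So on $E_{j-1}$ the real and isolated gaps agree up to the original time $n$.

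Let $\bar v_t$ be the mean of $\langle v\rangle_t$ over the isolated gadgets. Each term lies in $[-D,D]$. For $t\ge3n_1$, Proposition 4.1 and Hoeffding's inequality give

$$\mathbb P\{\bar v_t>-B/5\}\le\exp\Big(-\frac{JB^2}{800D^2}\Big)=\exp(-\Omega(H/\ell^8)).$$

Over $q=\lceil1/(\alpha N^2)\rceil$ steps, $\bar v$ changes by at most $2\alpha Dq=o(B)$. Take a union bound over the $O(H^5)$ points of a grid of spacing $q$ in $[3n_1,3Jn_1]$. With probability at least $1-H^{-4}$, we have $\bar v_t\le-B/6$ throughout this interval.

Let $Z_t$ be the averaged noise in the gap at $z_j$ since the restart. For each multiple $m$ of $u$, the process $(1-\alpha)^{m-t}Z_t$, for $t\le m$, is a martingale whose squared increment bounds sum to at most $16\sigma^2$. Also $(1-\alpha)^{-u}\le4$. Apply Azuma's inequality for the $O(H^3)$ relevant values of $m$. With probability at least $1-H^{-4}$,

$$\max_{t\le3Jn_1}|Z_t|\le C\sigma\sqrt\ell=o(B).$$

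On $E_{j-1}$, the gap of $Q^{\pi_t}$ at $z_j$ is $B/16$ plus $\gamma$ times the mean of $v_t$ over the isolated gadgets. When the two events above also hold, the estimated gap at $z_j$ throughout the original interval $[T_j,n]$ is at most

$$e^{-3J^2}\sigma H^3+\frac B{16}-\frac{\gamma B}{6}+o(B)<0.$$

Hence $E_j$ holds. The three failure probabilities sum to at most $3H^{-4}\le H^{-3}$, and summing over $j\le J$ proves the lemma. ∎
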